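# Tell-tale schemes for learning languages with subset and superset queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange, Nessel and Zilles characterized the indexable classes that are learnable with subset or superset queries by a tell-tale condition that quantifies over all sets of words. We give a characterization that uses only finite sets and a recursive well-ordering. It also describes every level of a strict hierarchy of length $\omega_1^{CK}$, which starts at learning without counterexamples and exhausts learning with counterexamples. The well-ordering cannot be replaced by an arithmetical condition, since learnability is $\Pi^1_1$-complete. Computable teachers yield a strictly larger learning type, which we characterize and show to be $\Sigma^0_4$-complete. For automatic families the two types coincide, only finite levels occur, and learnability is decidable and EXPSPACE-complete.

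**Keywords.** Formal languages, query learning, tell-tales, recursive ordinals, automatic families

## 1 Introduction

A teacher who corrects every mistake truthfully may still choose the least helpful corrections. The pupil then has two tasks: to find the right answer, and to recognize that it is right.

Both tasks arise in Angluin's [2] model of query learning. A superset query asks whether a given language contains the target, and a negative reply comes with a counterexample. Subset queries are dual. Unlike a learner in Gold's [6] model, a query learner has to stop and commit to a single hypothesis.

Lange, Nessel and Zilles [13] studied this model for indexable classes with decidable inclusion, where all queries have to come from the class itself. Their central result uses Angluin's [1] tell-tales. A *tell-tale* for $L\in\mathcal C$ is a finite set $T\subseteq L$ such that no $L'\in\mathcal C$ satisfies $T\subseteq L'\subset L$. Say that $W\subseteq L$ *spans* $L$ if every language in $\mathcal C$ that contains $W$ contains $L$. By [13, Theorem 5], superset queries suffice iff tell-tales can be generated effectively in such a way that every spanning set contains one of them.¹ Restricted queries, which return no counterexamples, are strictly weaker and have a separate characterization [13, Theorems 2 and 4].

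Later work concentrated on queries from outside the class. Lange and Zilles [14, 15] showed that such models coincide with Gold-style models such as conservative inference, and Jain, Lange and Zilles [9] extended the comparison to classes of r.e. languages. Jain and Kinber [8] studied limit learners that ask finitely many queries. For automatic families, whose learnability from text is treated in [10], Jain, Martin and Stephan [11] characterized a stronger requirement, namely that all first-order translations of a family be query learnable.

The criterion for the original model involves uncountably many sets $W$, and it does not measure how much interaction is needed. This raises three questions.

(a) Is there a criterion in terms of finite sets that also measures this amount?

(b) Does it matter how the teacher computes its counterexamples?

(c) Can learnability be decided for finitely presented classes?

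The first part of this paper answers (a) and (b). Our main theorem, Theorem 3, has an ordinal parameter $\alpha$ that bounds the number of rounds needed to test a candidate language. The case $\alpha=1$ characterizes restricted queries, and the union of all cases characterizes queries with counterexamples. All levels differ (Theorem 1). Theorems 2 and 4 treat teachers of every Turing degree, and Theorem 5 shows that the logical complexity of the criteria is optimal.

The second part answers (c) for automatic families. Here only regular spanning sets matter, there is a simple universal learning method, and the decision problem is EXPSPACE-complete.

Several tools come from elsewhere. Ordinal bounds on mind changes are due to Freivalds and Smith [5], and Luo and Schulte [16] related them to topological derivatives. Beros [3] classified index sets of Gold-style learning, and a $\Pi^1_1$-completeness result for a different learning problem appears in [17]. Our finiteness argument for automatic families is in the spirit of the bound on Cantor–Bendixson ranks of automatic trees in [12]. The EXPSPACE lower bound is a reduction from a problem of Haase and Piórkowski [7].

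¹ The proof is omitted in [13]. As printed, condition (ii) there ends with $W\cap(L_j\setminus L_i)\neq\emptyset$, which $W=\emptyset$ always violates. We read "$=\emptyset$" and admit the empty tell-tale.

## 2 Notions and Notations

The alphabet $\Sigma$ is finite and contains $a$ and $b$. The symbol $\subset$ denotes proper inclusion. An enumeration $(L_j)_{j\in\mathbb N}$ of a class $\mathcal C$ is an *admissible indexing* if "$w\in L_j$" and "$L_i\subseteq L_j$" are uniformly decidable. These are the hypothesis spaces of [13]. $LimTxt$ denotes learnability in the limit from positive data. An indexable class belongs to it whenever a tell-tale for $L_j$ can be computed from $j$, cf. [1].

A *query* is an index $i$. An answer to it is *correct for $L$* if it is 'yes' and $L\subseteq L_i$, or if it is a word in $L\setminus L_i$. A *teacher for $L$* maps each finite non-empty sequence of queries to a correct answer to the last one. Learners are algorithms.

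- $\mathcal C\in SupQ$ if, for some admissible indexing, some learner halts with an index of $L$ for every $L\in\mathcal C$ and every teacher for $L$.
- $\mathcal C\in SupQ^A$, where $A\subseteq\mathbb N$, if this is required only for $A$-recursive teachers. The learner has no access to $A$.
- $\mathcal C\in ResSupQ$ if some learner succeeds when each counterexample is replaced by 'no'.

Oracles in [13] are required to be computable. If this refers to the yes/no part of the answers, the model is $SupQ$. If it includes the counterexamples, the model is $SupQ^\emptyset$. We treat both readings.

Complementing all languages turns subset queries into superset queries with the same counterexamples. Hence every result below has a dual for subset queries, and we state only the superset version.

Correctness of an answer for $L_j$ is decidable. So a finite dialogue that is correct for $L_j$ can be continued by a recursive teacher, which returns least counterexamples. This gives the following fact.

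**(E)** On a finite dialogue that is correct for $L\in\mathcal C$, a $SupQ^A$-learner or $SupQ$-learner either asks a further query or halts with an index of $L$.

A *tree* is a non-empty prefix-closed set of finite sequences of numbers. It is *well-founded* if it has no infinite branch. In that case $\mathrm{rk}(\sigma)=\sup\{\mathrm{rk}(\tau)+1\mid\tau\text{ is a child of }\sigma\}$, and the rank of the tree is that of its root. From now on, branches are always infinite. We use these classical facts, cf. [18].

- The rank of a recursive well-founded tree is less than $\omega_1^{CK}$, the first non-recursive ordinal. Its Kleene–Brouwer ordering is a recursive well-ordering in which proper extensions are smaller.
- Well-foundedness of recursive trees is $\Pi^1_1$-complete.
- For each $n$, some recursive tree has a unique branch, and this branch is Turing equivalent to $\emptyset^{(n)}$.
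- Some recursive tree has branches but no hyperarithmetical one. Every recursive tree with a branch has one that is recursive in Kleene's $\mathcal O$.

A *tester* is an algorithm that receives an index $j$ and works in rounds, asking finitely many queries at once in each round. For every target in $\mathcal C$ and all correct answers, it has to halt, and to accept iff the target is $L_j$. A *history* for $j$ is a finite sequence of answer lists that the tester can receive on input $j$ when the target is $L_j$. The histories form a well-founded tree $R_j$, which is recursive uniformly in $j$.

For an ordinal $\alpha\ge1$, let $\mathcal C\in SupQ_\alpha$ if some admissible indexing has a tester with $\mathrm{rk}(R_j)\le\alpha$ for all $j$. For finite $\alpha$, this says that $\alpha$ rounds suffice to confirm a correct candidate.

## 3 Results

### 3.1 Separations

The inclusions $ResSupQ\subset SupQ\subset LimTxt$ from [13] refine as follows.

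$$ResSupQ=SupQ_1\subset SupQ_2\subset\dots\subset SupQ_\omega\subset SupQ_{\omega+1}\subset\dots\subset SupQ$$

$$SupQ\subset\dots\subset SupQ^{\emptyset''}\subset SupQ^{\emptyset'}\subset SupQ^{\emptyset}\subset LimTxt$$

The first line varies the number of rounds, and the second varies the teacher. The last inclusion is verified in Section 3.2. We begin with the two ends of the first line.

**Lemma 1**

(a) $SupQ_1=ResSupQ$.

(b) *$\mathcal C\in SupQ$ iff some admissible indexing of $\mathcal C$ has a tester. Moreover, $SupQ=\bigcup_{1\le\alpha<\omega_1^{CK}}SupQ_\alpha$.*

*Proof:* ad (a). Given a restricted learner $M$ and an index $j$, simulate $M$ on the target $L_j$. Ask all its queries in one round, and accept iff the yes/no pattern is that of $L_j$. Since $M$ behaves identically on all targets with this pattern, only $L_j$ has it.

Conversely, let a one-round tester ask the set $Q_j$ on input $j$. For $j=0,1,\dots$, a restricted learner asks $Q_j\cup\{j\}$ and outputs $j$ if the pattern is that of $L_j$. If this happens for a target $L$, then $L\subseteq L_j$. So any answers to $Q_j$ that are correct for $L$ are correct for $L_j$. The tester accepts on them, whence $L=L_j$.

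ad (b). A learner yields a tester, because equality of languages is decidable. A tester yields a learner that tests $0,1,2,\dots$ in turn. Joining the trees $R_j$ below a new root gives a recursive well-founded tree, whose rank bounds all $\mathrm{rk}(R_j)$. □

One construction provides all separations. For $\sigma=(n_1,\dots,n_k)$ let $\langle\sigma\rangle=a^{n_1}b\cdots a^{n_k}b$, and let $P_\sigma=\{\langle\tau\rangle\mid\tau\text{ is a prefix of }\sigma\}$. For a recursive tree $S$ put
$$\mathcal C_S=\{\Sigma^*\}\cup\{P_\sigma\mid\sigma\in S\}.$$
An admissible indexing of $\mathcal C_S$ can be computed from $S$. The candidate $P_\sigma$ is tested in one round by querying $P_\sigma$ and, unless $\sigma$ is the root, the language of its parent. For the candidate $\Sigma^*$ we use the *descent procedure*, which starts with $\sigma$ at the root.

(1) Query $P_\sigma$. If the answer is 'yes', reject.

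(2) If the counterexample is $\langle\tau\rangle$ for a proper extension $\tau\in S$ of $\sigma$, set $\sigma=\tau$ and go to (1). Otherwise accept.

If the target is $P_\rho$, then $\sigma$ grows through prefixes of $\rho$ until the procedure rejects. If the target is $\Sigma^*$, the procedure accepts unless the counterexamples trace a branch of $S$.

**Lemma 2** *$\mathcal C_S\in SupQ^A$ iff $S$ has no $A$-recursive branch. Likewise, $\mathcal C_S\in SupQ$ iff $S$ is well-founded.*

*Proof:* A branch traced by an $A$-recursive teacher is $A$-recursive. If there is no such branch, the learner may thus apply the above procedures to all indices in turn.

Conversely, let $p$ be a branch and fix any admissible indexing. Consider the teacher for $\Sigma^*$ that answers query $i$ with 'yes' if $a\in L_i$, and otherwise with the shortest word $\langle\tau\rangle\notin L_i$ such that $\tau$ is a prefix of $p$. This teacher is recursive in $p$. Each finite dialogue with it is also correct for $P_\tau$, where $\tau$ is a sufficiently long prefix of $p$. By (E), a learner for $\mathcal C_S$ cannot halt on such a dialogue.

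The same arguments apply to arbitrary teachers and branches. □

**Theorem 1** *If $1\le\alpha<\beta<\omega_1^{CK}$, then $SupQ_\alpha\subset SupQ_\beta$.*

*Proof:* Call a well-founded tree *rich* if, for each node $\sigma$ and each $\gamma<\mathrm{rk}(\sigma)$, infinitely many children of $\sigma$ have rank at least $\gamma$. We show that, for rich recursive $S$, the least level containing $\mathcal C_S$ is $1+\mathrm{rk}(S)$.

A history of the descent procedure with current node $\sigma$ has rank at most $1+\mathrm{rk}(\sigma)$. This follows by induction, since each of its children is a leaf or has a current node of smaller rank.

Now take any tester for any admissible indexing, and let $L_j=\Sigma^*$. We claim that a history $\pi\in R_j$ whose counterexamples lie in $P_\sigma$, $\sigma\in S$, has rank at least $1+\mathrm{rk}(\sigma)$. As $\pi$ is also correct for $P_\sigma$, the tester starts another round, so $\mathrm{rk}(\pi)\ge1$. Let $\gamma<\mathrm{rk}(\sigma)$. By richness, $\sigma$ has a child $\tau$ of rank at least $\gamma$ such that $\langle\tau\rangle$ lies in none of the finite languages queried in this round. Answer these queries with $\langle\tau\rangle$ and all others with 'yes'. By induction, $\mathrm{rk}(\pi)\ge1+\gamma+1$. Taking the supremum over $\gamma$ proves the claim, which we apply to the roots.

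Finally, write $\beta=1+\rho$ and fix a recursive well-ordering $\prec$ of type $\rho$. Let $S$ consist of all sequences of coded pairs $(x_1,m_1),\dots,(x_k,m_k)$ with $x_1\succ\dots\succ x_k$ and arbitrary $m_1,\dots,m_k$. This tree is recursive, rich and of rank $\rho$. Hence $\mathcal C_S\in SupQ_\beta\setminus SupQ_\alpha$. □

The same classes settle how the power of the teacher affects learning.

**Theorem 2** *Let $A,B\subseteq\mathbb N$.*

(a) *$SupQ^A\subseteq SupQ^B$ iff every recursive tree with a $B$-recursive branch has an $A$-recursive branch.*

(b) *$SupQ^A=SupQ$ iff every recursive tree with a branch has an $A$-recursive branch.*

*Proof:* ad (a). If $S$ violates the condition, then $\mathcal C_S\in SupQ^A\setminus SupQ^B$ by Lemma 2.

Assume the condition, and let $M$ witness $\mathcal C\in SupQ^A$. Fix $L\in\mathcal C$. By (E), the answer sequences that $M$ can receive for the target $L$ form a recursive tree, and $M$ can fail only by asking forever. A $B$-recursive teacher defeating $M$ therefore yields a $B$-recursive branch. So there is an $A$-recursive branch as well. Answer along this branch as long as the queries are those of $M$, and use least counterexamples otherwise. This $A$-recursive teacher defeats $M$, a contradiction.

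ad (b). Replace "$B$-recursive" by "arbitrary" in this proof. □

The facts on trees in Section 2 now give $SupQ\subset SupQ^{\emptyset^{(n+1)}}\subset SupQ^{\emptyset^{(n)}}$ for all $n$. They also show that $SupQ^{\mathcal O}=SupQ$, whereas $SupQ\subset SupQ^A$ for every hyperarithmetical $A$. The oracles in (b) are studied in computable structure theory, cf. [4].

### 3.2 Characterizations

Suppose a candidate $L_j$ contains the target, and $F$ is the set of counterexamples received so far. If $F$ is a tell-tale for $L_j$, the candidate is right. Otherwise the learner needs queries whose counterexamples, however chosen, bring $F$ closer to a tell-tale. We measure this progress in a well-ordering.

A *tell-tale scheme* for an admissible indexing is a pair $(h,r)$ of functions defined on all pairs $(j,F)$ with $F\subseteq L_j$ finite. The function $h$ is recursive and returns a finite set of indices, given as a list. The function $r$ takes values in a well-ordering. For all $j$ and all finite $F\subseteq F'\subseteq L_j$ we require:

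(i) if $i\in h(j,F)$, then $L_j\not\subseteq L_i$;

(ii) if $h(j,F)=\emptyset$, then $F$ is a tell-tale for $L_j$;

(iii) if $h(j,F)\ne\emptyset$ and $F'\not\subseteq L_i$ for all $i\in h(j,F)$, then $r(j,F')<r(j,F)$.

**Theorem 3** *Let $\mathcal C$ be an indexable class and $\alpha\ge1$.*

(a) *$\mathcal C\in SupQ_\alpha$ iff some admissible indexing of $\mathcal C$ has a tell-tale scheme in which the values of $r$ are ordinals $\le\alpha$.*

(b) *$\mathcal C\in SupQ$ iff some admissible indexing of $\mathcal C$ has a tell-tale scheme. In this case $r$ can be chosen as a recursive function into a recursive well-ordering.*

*Proof:* We treat both parts together, using Lemma 1 (b).

*Necessity.* Fix a tester. For finite $F\subseteq L_j$, let $R_j(F)$ consist of the histories in $R_j$ whose counterexamples all lie in $F$. This tree is well-founded and finitely branching. By König's lemma it is finite, so exhaustive search computes it from $j$ and $F$.

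If the tester halts on some member of $R_j(F)$, set $h(j,F)=\emptyset$. Otherwise let $h(j,F)$ consist of all $i$ with $L_j\not\subseteq L_i$ that are asked in the round following some member of $R_j(F)$. In the second case $h(j,F)\neq\emptyset$. Indeed, the round following a maximal member of $R_j(F)$ cannot be answered by 'yes' throughout, since this would give a longer member.

Condition (i) holds by definition. For (ii), let $h(j,F)=\emptyset$, and let $L\in\mathcal C$ satisfy $F\subseteq L\subseteq L_j$. The tester accepts on some history in $R_j(F)$. This history is correct for $L$ as well, so $L=L_j$.

For part (a), let $r(j,F)$ be the least rank in $R_j$ of a member of $R_j(F)$. For part (b), join the trees $R_j$ below a new root, and let $r(j,F)$ be the least member of $R_j(F)$ in the Kleene–Brouwer ordering of the joined tree. The latter function is recursive.

To verify (iii) in either case, let $\pi\in R_j(F)$ attain the minimum. The tester starts another round after $\pi$. Each query $i$ of this round either satisfies $L_j\subseteq L_i$ or belongs to $h(j,F)$, in which case it has a counterexample in $F'$. Thus $\pi$ has a child in $R_j(F')$, and $r(j,F')<r(j,F)$.

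*Sufficiency.* On input $j$, a tester sets $F=\emptyset$ and proceeds as follows.

(1) Ask all queries in $\{j\}\cup h(j,F)$. If some answer is not correct for $L_j$, reject.

(2) Add the counterexamples to $F$. If now $h(j,F)=\emptyset$, accept. Otherwise go to (1).

The target $L_j$ is never rejected. If a target $L$ is accepted, then $F\subseteq L\subseteq L_j$, and (ii) gives $L=L_j$.

If $h(j,\emptyset)=\emptyset$, there is just one round. Otherwise (i) and (iii) show that every round without rejection lowers $r(j,F)$, so the tester always halts. For ordinal values, induction then shows that a history with current set $F$ has rank at most $r(j,F)$. Hence $\mathrm{rk}(R_j)\le\max\{1,r(j,\emptyset)\}$. □

For teachers of bounded power, the criterion of [13] has to be confined to those spanning sets that the teacher can enumerate.

**Theorem 4** *$\mathcal C\in SupQ^A$ iff there are an admissible indexing of $\mathcal C$ and an r.e. set $\mathcal T$ of pairs $(j,T)$ such that*

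(i) *if $(j,T)\in\mathcal T$, then $T$ is a tell-tale for $L_j$,*

(ii) *for all $j$, every $A$-r.e. set spanning $L_j$ contains some $T$ with $(j,T)\in\mathcal T$.*

*Proof:* *Necessity.* Given a learner $M$, enumerate $(j,T)$ whenever $T$ is the set of counterexamples in a dialogue that is correct for $L_j$ and after which $M$ halts. This dialogue is correct for every $L\in\mathcal C$ with $T\subseteq L\subseteq L_j$. So (i) follows from (E).

Let $W$ be $A$-r.e. and span $L_j$. If $L_j\not\subseteq L_i$, then $W\not\subseteq L_i$. Hence some $A$-recursive teacher for $L_j$ takes all its counterexamples from $W$. Since $M$ halts with this teacher, (ii) holds.

*Sufficiency.* Ask $0,1,2,\dots$ while enumerating $\mathcal T$. Output $j$ as soon as $j$ has been answered 'yes' and the counterexamples include some $T$ for which $(j,T)$ has been enumerated. By (i), the output is correct. The counterexamples of an $A$-recursive teacher to the whole query sequence form an $A$-r.e. set that spans the target. By (ii), the learner halts. □

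Taking $W=L_j$ gives computable tell-tales, so $SupQ^\emptyset\subseteq LimTxt$. Each $\mathcal C_S$ has the tell-tales $\{a\}$ and $P_\sigma$, so the inclusion is proper by Lemma 2.

Let $S$ have a branch but no recursive one. Then $\mathcal C_S\in SupQ^\emptyset$, although the words along a branch span $\Sigma^*$ and contain no tell-tale for it. Thus the criterion of [13] is not necessary if counterexamples have to be computable.

Next we show that neither Theorem 3 nor Theorem 4 (for $A=\emptyset$) has a logically simpler substitute. The *index set* of a learning type consists of all pairs of programs that decide membership and inclusion for an indexing of a class of that type.

**Theorem 5**

(a) *The index set of $SupQ$ is $\Pi^1_1$-complete.*

(b) *The index set of $SupQ^\emptyset$ is $\Sigma^0_4$-complete.*

*Proof:* Admissibility is a $\Pi^0_2$ property, and it is $\Pi^0_3$ that two admissible indexings enumerate the same class.

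ad (a). The definition of $SupQ$ uses number quantifiers and one universal quantifier over teachers, so it is $\Pi^1_1$. Hardness follows from Lemma 2.

ad (b). It is $\Pi^0_2$ that a program computes a teacher for $L_j$, and it is $\Sigma^0_1$ that a learner succeeds with this teacher. So success with all recursive teachers is $\Pi^0_3$, and the index set is $\Sigma^0_4$.

For hardness, let $x\in X\iff\exists m\,\Phi(x,m)$, where $\Phi$ is $\Pi^0_3$. Write the $\Sigma^0_3$ statement $\forall m\le n\,\neg\Phi(x,m)$ as $\exists u\,\forall k\,\exists s\,\Psi(x,n,u,k,s)$ with $\Psi$ recursive. Fix $x$. Let $S_n$ consist of the root and all sequences $(u,s_0,\dots,s_{l-1})$ such that $\Psi(x,n,u,k,s_k)$ holds for all $k<l$. If $x\notin X$, every $S_n$ has a recursive branch. If $x\in X$, there is an $n_0$ such that $S_n$ is well-founded for all $n\ge n_0$. Put
$$U_n=a^nba\,\Sigma^*,\qquad P_{n,\sigma}=a^nba\,P_\sigma,\qquad G_{n,\sigma}=P_{n,\sigma}\cup\{a^nbb\langle\sigma\rangle\}.$$

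The class $\mathcal D_x$ contains all $U_n$, all $G_{n,\sigma}$ with $\sigma\in S_n$, and at most one further language $D_n$ for each $n$. To define $D_n$, let $(M_n,H_n)$ be the $n$-th pair consisting of a learner and a program, the latter viewed as a membership test. Search for some $\sigma\in S_n$ and a finite dialogue after which $M_n$ halts, such that each query $i$ is answered

- by 'yes', where $H_n(i,a^nbaa)=1$, or
- by some $w\in P_{n,\sigma}$, where $H_n(i,w)=0$.

If the search succeeds, let $D_n=P_{n,\sigma}$ for the first $\sigma$ found. Include an index for each pair $(n,s)$, denoting $D_n$ if the search succeeds within $s$ steps and $U_n$ otherwise. Each index effectively yields a finite automaton, so we obtain an admissible indexing uniformly in $x$.

Let $x\notin X$, and suppose that $M_n$ witnesses $\mathcal D_x\in SupQ^\emptyset$ for an indexing with membership test $H_n$. Only $U_n$ contains $a^nbaa$. If the search succeeds, its dialogue is therefore correct for both $U_n$ and $D_n$, contrary to (E). On the other hand, all languages except $U_n$ meet $U_n$ in a finite set. As in Lemma 2, a recursive branch of $S_n$ thus yields a recursive teacher for $U_n$ whose counterexamples lie along this branch. Since $M_n$ halts with this teacher, the search does succeed. Hence $\mathcal D_x\notin SupQ^\emptyset$.

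Let $x\in X$. We describe a tester. The language $D_n$ is minimal in the class, so one query tests it. The target is $G_{n,\sigma}$ iff it is contained in $G_{n,\sigma}$ but not in $U_n$. To test $U_n$, first query $U_n$. After a 'yes', the target is $U_n$ or $D_n$. For $n<n_0$, a finite table records whether $D_n$ exists and gives its index, so at most one more query decides. For $n\ge n_0$, run the descent procedure on $S_n$, querying $G_{n,\sigma}$ in place of $P_\sigma$ and deleting the prefix $a^nba$ from counterexamples. It halts because $S_n$ is well-founded. Hence $\mathcal D_x\in SupQ\subseteq SupQ^\emptyset$. □

In particular, no arithmetical criterion characterizes $SupQ$. This distinguishes the original query model from the extended models that coincide with conservative inference or with $LimTxt$ [14, 15].

### 3.3 Learning automatic families

The convolution $x\otimes y$ is the word of pairs obtained by writing $x$ above $y$ and padding the shorter word with $\#$. An *automatic family* $(L_i)_{i\in I}$ is given by two deterministic finite automata. One accepts the non-empty index set $I\subseteq\Gamma^*$. The other, $D$, accepts $i\otimes w$ iff $w\in L_i$, for $i\in I$. The *size* of the family is the total size of these automata, including their alphabets. First-order properties of such a family are decidable, cf. [10]. So listing $I$ gives an admissible indexing, and it is decidable whether a finite set is a tell-tale for $L_j$.

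We need three facts on Büchi automata, cf. [19]. An automaton with $s$ states can be complemented with $2^{O(s^2)}$ states. Inclusion is decidable in polynomial space. Every non-empty Büchi language contains an ultimately periodic word.

**Theorem 6** *There is a polynomial $p$ such that, for every class $\mathcal C$ given by an automatic family of size $n$, the following are equivalent.*

(1) $\mathcal C\in SupQ$.

(2) $\mathcal C\in SupQ^\emptyset$.

(3) *Every regular set that spans some $L\in\mathcal C$ contains a tell-tale for $L$.*

(4) *$\mathcal C\in SupQ_N$ for some finite $N\le2^{2^{p(n)}}$.*

*Proof:* The implications (4) ⇒ (1) ⇒ (2) are immediate, and Theorem 4 gives (2) ⇒ (3). It remains to derive (4) from (3).

*Step 1: coding limits of sublanguages.* Let $Q$ be the state set of $D$, and let $\Delta=(\Gamma\cup\{\#\})\times2^Q$. The space $\Delta^\omega$ is compact in the product topology. We write $[u]$ for the set of its elements with prefix $u$.

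For $\xi=(g_0,Q_0)(g_1,Q_1)\dots\in\Delta^\omega$, let $W_\xi$ consist of the words $w_0\dots w_{m-1}$ such that $D$ reaches a state in $Q_m$ on $(g_0,w_0)\dots(g_{m-1},w_{m-1})$. Whether $w\in W_\xi$ depends only on the first $|w|+1$ letters of $\xi$.

For $i\in I$, define $\hat\imath\in\Delta^\omega$ by $g_0g_1\dots=i\#^\omega$, and let $Q_m$ be the set of states from which $D$ accepts $(g_m,\#)\dots(g_{|i|-1},\#)$. For $m\ge|i|$ this word is empty. Then $W_{\hat\imath}=L_i$.

Let $K^j_0$ be the closure of $\{\hat\imath\mid L_i\subset L_j\}$. Every $\xi\in K^j_0$ satisfies $W_\xi\subseteq L_j$. Moreover,

(T) a finite set $F\subseteq L_j$ is a tell-tale for $L_j$ iff no $\xi\in K^j_0$ satisfies $F\subseteq W_\xi$.

Define the closed sets
$$Z^j_m=\{\xi\mid W_\xi\subseteq L_i\text{ for some }i\in I\text{ with }|i|\le m\text{ and }L_j\not\subseteq L_i\},$$
and consider the condition
$$K^j_0\subseteq\bigcup_{m}Z^j_m\quad\text{for all }j\in I.\tag{$*$}$$

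*Step 2: two Büchi automata.* In time $2^{\mathrm{poly}(n)}$ one can construct

- $\mathcal A_1$, accepting exactly the pairs $(j\#^\omega,\xi)$ with $j\in I$ and $\xi\in K^j_0$;
- $\mathcal A_2$, accepting exactly the triples $(j\#^\omega,\xi,i\#^\omega)$ with $i,j\in I$, $W_\xi\subseteq L_i$ and $L_j\not\subseteq L_i$.

Indeed, "$L_j\not\subseteq L_i$" and "$W_\xi\not\subseteq L_i$" are recognized with polynomially many states by guessing a witness letter by letter. The relation "$\xi=\hat\imath$" is checked by storing the previous letter of $\xi$. One level of complementation, followed by intersections and a projection, gives $\mathcal A_2$ and an automaton for $\{(j\#^\omega,\hat\imath)\mid L_i\subset L_j\}$.

In the latter automaton, delete all states from which no word is accepted and make the others accepting. By König's lemma, the result accepts the topological closure. Now restrict the first track to $I\#^\omega$. This gives $\mathcal A_1$, because a sequence of padded indices that converges to $j\#^\omega$ is eventually constant.

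Condition $(*)$ says that $L(\mathcal A_1)$ is contained in the projection of $L(\mathcal A_2)$ to the first two tracks. If it fails, it fails for an ultimately periodic pair $(j\#^\omega,\xi)$. Then $W_\xi$ is regular and spans $L_j$, and by (T) it contains no tell-tale for $L_j$. So (3) implies $(*)$, and from now on we use only $(*)$.

*Step 3: a derivative that vanishes after finitely many steps.* Obtain the closed set $K^j_{k+1}$ from $K^j_k$ by removing every $[u]$ such that $K^j_k\cap[u]\subseteq Z^j_m$ for some $m$. By $(*)$ and Baire's category theorem, $K^j_{k+1}\subset K^j_k$ whenever $K^j_k\ne\emptyset$.

Let $j\in I$ and $u\in\Delta^*$ with $|u|\ge|j|$, and pad $j$ to length $|u|$. The *type* of $(j,u)$ consists of two sets: the states that $\mathcal A_1$ can reach on this input, and the states that $\mathcal A_2$ can reach on it with an arbitrary third track. The number $N$ of possible types is at most $2^{2^{\mathrm{poly}(n)}}$. If $(j,u)$ and $(j',v)$ have the same type, then for all $\eta\in\Delta^\omega$ and $d,k\in\mathbb N$,
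$$u\eta\in Z^j_{|u|+d}\iff v\eta\in Z^{j'}_{|v|+d},\tag{A}$$
$$u\eta\in K^j_k\iff v\eta\in K^{j'}_k.\tag{B}$$

For (A), take an accepting run of $\mathcal A_2$ on $(j\#^\omega,u\eta,i\#^\omega)$ with $|i|\le|u|+d$. Replace its first $|u|$ steps by a run over $(j',v)$ that ends in the same state. The new run is accepting, and its third track is $\#$ from position $|v|+d$ on. The converse is symmetric.

The same replacement in $\mathcal A_1$ proves (B) for $k=0$. For the induction step, note that $u\eta\notin K^j_{k+1}$ iff $K^j_k\cap[ux]\subseteq Z^j_{|u|+d}$ for some prefix $x$ of $\eta$ and some $d$. By (A) and the induction hypothesis, this statement transfers between $(j,u)$ and $(j',v)$.

Fix $j$. By (B), the closed set $K^j_k$ is determined by the set of types of those $(j,u)$ for which $K^j_k\cap[u]\ne\emptyset$. This set of types shrinks strictly with $k$ until it is empty. Hence $K^j_N=\emptyset$.

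By (A) and (B), whether $K^j_k\cap[u]\subseteq Z^j_{|u|+d}$ holds depends only on $k$, $d$ and the type of $(j,u)$. As there are finitely many types, there is a constant $c$, independent of $j$ and $u$, such that

(C) for $k<N$, if this inclusion holds for some $d$, then it holds for $d=c$.

*Step 4: the scheme.* Let $r(j,F)$ be the least $k$ such that no $\xi\in K^j_k$ satisfies $F\subseteq W_\xi$. Then $r(j,F)\le N$, and by (T), $r(j,F)=0$ iff $F$ is a tell-tale for $L_j$. In that case set $h(j,F)=\emptyset$. Otherwise let $\ell$ be one more than the maximal length of $j$ and the words in $F$, and set
$$h(j,F)=\{i\in I\mid |i|\le\ell+c,\ L_j\not\subseteq L_i\}.$$
This function is recursive and satisfies (i).

Suppose $r(j,F)=k+1$. Take any $\xi\in K^j_k$ with $F\subseteq W_\xi$, and let $u$ be its prefix of length $\ell$. All $\xi'\in[u]$ satisfy $F\subseteq W_{\xi'}$, so $K^j_{k+1}\cap[u]=\emptyset$. The compact set $K^j_k\cap[u]$ is thus covered by finitely many of the sets removed in passing to $K^j_{k+1}$. So it lies in some $Z^j_m$, and by (C) it lies in $Z^j_{\ell+c}$. Therefore $W_\xi\subseteq L_i$ for some $i\in h(j,F)$.

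At least one such $\xi$ exists, so $h(j,F)\ne\emptyset$, which proves (ii). A set $F'$ as in (iii) is contained in no such $W_\xi$, so $r(j,F')\le k$. Theorem 3 now gives $\mathcal C\in SupQ_N$. □

The proof yields a universal method that needs only the two constants $c$ and $N$. In round $t$, query all indices of length at most $b_t$. Here $b_1=0$, and $b_{t+1}$ is $c+1$ plus the maximum of $b_t$ and the lengths of all counterexamples so far. Output $j$ as soon as $j$ was queried at least $N$ rounds ago and all answers so far are correct for $L_j$.

Each of these $N$ rounds includes $h(j,F)$ for the current set $F$ of counterexamples. So $F$ has become a tell-tale for $L_j$, and the output is correct. On the target $L_j$, the method stops within $|j|+N+1$ rounds.

Every finite level $k$ is needed. The tree $S$ of all sequences of length less than $k$ is rich, and $\mathcal C_S$ is automatic, with index $\langle\sigma\rangle$ for $P_\sigma$ and index $a$ for $\Sigma^*$. Whether the doubly exponential bound on $N$ is optimal remains open. The complexity of the decision problem, however, can be determined exactly.

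**Theorem 7** *Deciding whether a given automatic family belongs to $SupQ$ is EXPSPACE-complete.*

*Proof:* By the proof of Theorem 6, learnability is equivalent to $(*)$. This is an inclusion between Büchi automata of exponential size, so it is decidable in exponential space.

For hardness we use [7, Theorem 2.7]: given a nondeterministic finite automaton $\mathcal N$ for a binary automatic relation, it is EXPSPACE-complete to decide whether there is an $x$ such that $\mathcal N$ accepts $x\otimes y$ for all $y$.

Write $(e;x,z)$ for the letter $e\in\{0,1,2\}$ followed by $x\otimes z$. Let $Y_x$ be the set of all words $(0;x,z)$ in which $z$ is a finite sequence of states of $\mathcal N$. The family consists of the languages
$$\begin{aligned}
F_{x,y}&=\{(0;x,z)\in Y_x\mid |z|\le|y|\},\\
E_{x,y}&=\{(0;x,z)\in Y_x\mid z\text{ is not an accepting run on }x\otimes y\}\cup\{(1;x,y)\},\\
U_x&=Y_x\cup\{(2;x,\varepsilon)\},
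\end{aligned}$$
with the indices $(0;x,y)$, $(1;x,y)$ and $(2;x,\varepsilon)$, respectively. A deterministic automaton checks membership by storing the two initial letters, the last letters read, and a constant number of flags. It can be constructed in polynomial time.

Suppose that, for some $x$, all words $x\otimes y$ are accepted. Then $U_x$ is the only language in the family that contains $Y_x$, so the regular set $Y_x$ spans $U_x$. Each finite subset of $Y_x$ lies in some $F_{x,y}\subset U_x$. By Theorem 6, the family is not learnable.

Otherwise, for each $x$ a search finds some $y(x)$ such that $x\otimes y(x)$ is rejected. Then $Y_x\subseteq E_{x,y(x)}$, and every candidate can be tested in one round:

- The target is $U_x$ iff it is contained in $U_x$ but not in $E_{x,y(x)}$.
- The target is $E_{x,y}$ iff it is contained in $E_{x,y}$ but not in $U_x$.
- The target is $F_{x,y}$ iff it is contained in $F_{x,y}$ and, if $y\ne\varepsilon$, not in $F_{x,y'}$, where $y'$ is $y$ without its last letter.

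So the family belongs to $SupQ_1\subseteq SupQ$. Since EXPSPACE is closed under complement, the theorem follows. □
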